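# A One-Quarter Barrier for Ellipsoidal Bounds on Uncertain Vandermonde Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the semidefinite ellipsoidal bounds of Calafiore and El Ghaoui can be improved on one of their motivating problems, polynomial interpolation with uncertain abscissae. Each of $N$ equispaced nodes may move by a fraction $\rho$ of the spacing, so the solution set is bounded for every $\rho<1/2$. We show that the relaxation returns a bounded ellipsoid for $\rho\le1/4$, and no bound at all for fixed $\rho>1/4$ and large $N$.

The failure persists for much stronger relaxations, namely those that add up polynomial inequalities in the unknown vector, each valid for a group of equations. Quadratic inequalities require groups of $\Theta(N)$ equations. With groups of at most $N^{(4\rho-1)/80}$ equations, the degree must be $\Omega(\log N)$. The same barrier holds for ellipsoidal bounds at Chebyshev nodes. At trigonometric nodes, the threshold of the original relaxation is exactly $N/(4(N-1))$.

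**Keywords:** Uncertain linear equations, $\mathcal S$-procedure, Vandermonde systems, Kadec's theorem.

## 1 Introduction

This paper proves lower bounds for relaxation methods that enclose the solution set of a system of uncertain linear equations (ULE).

Calafiore and El Ghaoui [3] enclose this set in an ellipsoid by embedding the uncertainty in quadratic inequalities and applying the $\mathcal S$-procedure. They leave the sharpness of the method open for structured uncertainty, and suggest higher order relaxations as a way to improve it. Among their motivating problems is the Vandermonde system
$$x(t_j)=y_j,\qquad j=1,\dots,N,$$
where $x$ is an unknown polynomial of degree less than $N$ and the abscissae $t_j$ are uncertain. Each equation has its own scalar parameter, and the system is nonsingular as long as the abscissae cannot collide.

Several results are known on the conservatism of such relaxations. The scalings of [4] are lossless for one repeated real parameter [13]. They lose a bounded factor for affine interval uncertainty of bounded rank in a linear matrix inequality [2], and the gap for the complex structured singular value is unbounded [15]. Standard refinements include full block multipliers [14] and polynomial multipliers [9, 10]. We know of no earlier determination of the range in which the original method, or these refinements, succeed on Vandermonde systems.

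Let $|t_j-j|\le\rho<1/2$. We obtain the following results.

1. For $\rho\le1/4$, the linear matrix inequality (LMI) of [3] is feasible for every $N$ (Theorem 2.1).
2. For $\rho>1/4$, there is $c(\rho)>0$ such that no sum of quadratic inequalities in $x$, each valid for some $k\le c(\rho)N$ equations, bounds any nonzero linear function of $x$ (Theorem 2.2). All valid quadratic inequalities are allowed, including those that are intractable to find.
3. The same conclusion holds for inequalities of degree $D$, provided $k\,C(\rho)^D\le N^{(4\rho-1)/40}$ (Theorem 3.1).

The group size needed by quadratic multipliers therefore jumps from $1$ to $\Theta(N)$ at $\rho=1/4$. The lower bounds assume no prior bound on $x$. They do not cover relaxations in which different multipliers share auxiliary variables, such as the dense moment hierarchy in $(x,t_1,\dots,t_N)$.

The constant $1/4$ comes from sampling theory. Kadec [7] proved that perturbing the integers by at most a constant less than $1/4$ preserves the Riesz basis property of the exponentials, and examples of Levinson [11] show that this is sharp. Polynomial and discrete versions appear in [12, 16]. Our first result is a variant of Kadec's theorem, and our test polynomials use Levinson's idea of shifting zeros in opposite directions on the two sides of a point.

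The lower bounds, which are the main contribution, do not follow from these works. For finite $N$, crossing $1/4$ only worsens the conditioning of the problem, and does so polynomially in the trigonometric case [1]. This does not exclude multipliers whose coefficients grow with $N$. We exclude multipliers of any magnitude.

Section 2 introduces the model and treats quadratic multipliers. Section 3 treats higher degrees, Section 4 considers other nodes, and Section 5 concludes. Technical results are placed in the appendices.

### 1.1 Notation and preliminaries

We identify real polynomials of degree less than $N$ with their coefficient vectors in $\mathbb R^N$, where $N\ge2$. A *form* is a homogeneous polynomial on $\mathbb R^N$. The letters $c,C$ denote positive constants that depend only on $\rho$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

**Bounds.** A *bound* is a nonconstant concave polynomial $\varphi$ of degree at most two, and stands for the claim $\varphi(x)\ge0$. The ellipsoid with center $\hat x$ and squared shape matrix $P\succ0$ corresponds to
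$$\varphi(x)=1-(x-\hat x)^TP^{-1}(x-\hat x).$$
Half-spaces and intervals for a single coefficient are also bounds.

**Uncertainty description.** Throughout, $0<\rho<1/2$ and $I_j=[j-\rho,j+\rho]$. The $2N$ points $j\pm\rho$, $1\le j\le N$, are called *test points*.

## 2 Uncertain Vandermonde Equations

Fix $y\in\mathbb R^N$. For $J\subseteq\{1,\dots,N\}$ define
$$\mathcal X_J=\{x:\ \text{for each } j\in J,\ x(t)=y_j\text{ for some }t\in I_j\},$$
$$\mathcal Z_J=\{x:\ x(j-\rho)\,x(j+\rho)<0\text{ for all }j\in J\}.$$
The solution set is $\mathcal X=\mathcal X_{\{1,\dots,N\}}$. It is compact, because the intervals are disjoint and the interpolant depends continuously on distinct nodes.

The set $\mathcal Z_J$ is an open symmetric cone, nonempty when $|J|<N$. By the intermediate value theorem,
$$x\in\mathcal Z_J\quad\Longrightarrow\quad \lambda x\in\mathcal X_J\ \text{ for all large }\lambda. \tag{2.1}$$

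**Definition 2.1.** A *$(k,D)$-certificate* for a bound $\varphi$ is an identity
$$\varphi=\sum_{|J|\le k}F_J,$$
where each $F_J$ is a polynomial in $x$ of degree at most $D$ that is nonnegative on $\mathcal X_J$.

The sets $J$ may overlap, and $F_\emptyset$ is any globally nonnegative polynomial. Both of our main lower bounds rest on the following lemma.

**Lemma 2.1.** *Let $k<N$, and let $\mu$ be a finite, compactly supported measure on $\mathbb R^N$. Suppose that $\int F\,d\mu>0$ whenever $|J|\le k$ and $F$ is a nonzero form of even degree between $2$ and $D$ that is nonnegative on $\mathcal Z_J$. Then no bound has a $(k,D)$-certificate.*

**Proof.** Suppose $\varphi=\sum F_J$, and let $d\ge1$ be the largest degree of the $F_J$. By (2.1), the degree $d$ part of each $F_J$ is nonnegative on $\mathcal Z_J$. One of these parts is nonzero, and $\mathcal Z_J$ is open, nonempty and symmetric, so $d$ is even. The sum of these parts therefore has positive integral. But this sum is the degree $d$ part of $\varphi$, which is nonpositive if $d=2$ and zero if $d>2$. □

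We now relate certificates to the method of [3]. Write $t_j=j+\rho\delta_j$ with $|\delta_j|\le1$, and set $a_{j,r}(x)=\rho^rx^{(r)}(j)/r!$. Horner's rule gives the linear fractional representation
$$a_{j,0}(x)+u_{j,1}=y_j,\qquad v_{j,r}=a_{j,r}(x)+u_{j,r+1},\qquad u_j=\delta_jv_j, \tag{2.2}$$
where $u_j,v_j\in\mathbb R^{N-1}$ and $u_{j,N}=0$. The multipliers of [3] are
$$\Omega_j(x,u_j)=v_j^TS_jv_j-u_j^TS_ju_j+2v_j^TG_ju_j,\qquad S_j\succeq0,\quad G_j=-G_j^T .$$
By a Schur complement, the LMI of [3, Theorem 2.1] with $P\succ0$ states that
$$\varphi(x)\ge\sum_j\Omega_j(x,u_j)\quad\text{whenever } a_{j,0}(x)+u_{j,1}=y_j\text{ for all }j. \tag{2.3}$$
Assuming $P\succ0$ loses nothing, since enlarging $P$ preserves feasibility.

The next lemma shows that (2.3) yields a $(1,2)$-certificate. It also covers every other choice of representation and quadratic multipliers on disjoint groups of equations.

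**Lemma 2.2.** *Partition the equations into groups $J$ of size at most $k<N$. Give each group its own auxiliary vector $u_J$, linear equations $A_Jx+B_Ju_J=y_J$, and a quadratic polynomial $\Omega_J(x,u_J)$. Assume that for each $x\in\mathcal X_J$ these equations have a solution with $\Omega_J\ge0$. If a bound $\varphi$ satisfies $\varphi\ge\sum_J\Omega_J$ whenever all the linear equations hold, then $\varphi$ has a $(k,2)$-certificate.*

**Proof.** The set $\mathcal X_J$ has interior points, so the equations of group $J$ are solvable for every $x$. Put
$$F_J(x)=\sup\{\Omega_J(x,u):A_Jx+B_Ju=y_J\}.$$
The groups have separate auxiliary variables, so each $F_J$ is finite and $\sum F_J\le\varphi$. A finite partial supremum of a quadratic polynomial is quadratic, by the Schur complement formula. Finally, $F_J\ge0$ on $\mathcal X_J$, and we take $F_\emptyset=\varphi-\sum F_J$. □

**Remark 2.1 (Sparse polynomial relaxations).** Sparse sum-of-squares relaxations [10] with disjoint groups produce identities $\varphi(x)=\sum_JG_J(x,\delta_J)$, where $G_J\ge0$ whenever the constraints of group $J$ hold. Such an identity forces each $G_J$ to be independent of $\delta_J$. It is therefore a $(k,D)$-certificate, with $D$ the degree in $x$, whatever the degree in $\delta$ of the multipliers used.

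### 2.1 Feasibility up to one quarter

The following lemma is proved in Appendix B. It holds for arbitrary nondegenerate compact node intervals, with (2.2) written at their midpoints.

**Lemma 2.3.** *Suppose that $\Phi_1,\dots,\Phi_N$ are quadratic forms with negative definite sum, and that $\Phi_j(x)\ge0$ whenever $x$ has a zero in the $j$th interval. Then (2.3) holds for some scalings and some ellipsoid.*

We construct these forms from Wirtinger's inequality, a standard tool in irregular sampling [5]. If $f\in C^1(I_j)$ has a zero in $I_j$, it gives
$$\mathcal W_j(f)\doteq\Big(\frac{4\rho}{\pi}\Big)^2\int_{I_j}f'^2-\int_{I_j}f^2\ \ge\ 0. \tag{2.4}$$

**Theorem 2.1.** *For $\rho\le1/4$, every $N$ and every $y$, the LMI (2.3) is feasible.*

**Proof.** For $x\ne0$, let
$$f_x(t)=x(t)\,\frac{\sin\pi t}{\prod_{j=1}^N(t-j)},\qquad \Phi_j(x)=\mathcal W_j(f_x)\quad(j\in\mathbb Z).$$
The function $f_x$ is a combination of the functions $\sin(\pi t)/(t-j)$. It is thus square integrable, with spectrum in $[-\pi,\pi]$, and $\|f_x'\|_2<\pi\|f_x\|_2$.

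Every real function $g\in L^2$ with spectrum in $[-\pi,\pi]$ satisfies $\sum_{j\in\mathbb Z}g(j+s)^2=\|g\|_2^2$ for all $s$. Integrating over $|s|\le\rho$, with $g=f_x$ and $g=f_x'$, gives
$$\sum_{j\in\mathbb Z}\Phi_j(x)=2\rho\Big[\Big(\frac{4\rho}\pi\Big)^2\|f_x'\|_2^2-\|f_x\|_2^2\Big]<0 .$$
For $j\notin\{1,\dots,N\}$ we have $f_x(j)=0$, hence $\Phi_j(x)\ge0$. Therefore $\sum_{j=1}^N\Phi_j$ is negative definite. Every zero of $x$ is a zero of $f_x$, so Lemma 2.3 applies. □

### 2.2 Quadratic multipliers beyond one quarter

**Theorem 2.2.** *For each $\rho\in(1/4,1/2)$ there is $c(\rho)>0$ such that, for every $N$, every $y$ and every $k\le c(\rho)N$, no bound has a $(k,2)$-certificate.*

**Proof.** Fix $\beta=(\rho+1/4)/2$, and set $\alpha=1-2\beta$ and $H=1/2-\alpha$. Since $\beta>1/4$, both $\alpha$ and $H$ lie in $(0,1/2)$. Define
$$p_i(t)=\prod_{l<i}(t-l-\beta)\prod_{l>i}(t-l+\beta),\qquad i=1,\dots,N,$$
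where $l$ ranges over $\{1,\dots,N\}$. Each $p_i$ changes sign on every interval except $I_i$, so $p_i\in\mathcal Z_J$ for $i\notin J$. The matrix $[p_i(j+\beta)]$ is triangular with nonzero diagonal, so the $p_i$ form a basis.

We apply Lemma 2.1 to the counting measure on this basis. Let $F$ be a nonzero quadratic form that is nonnegative on $\mathcal Z_J$. We must show that
$$\sum_{i=1}^NF(p_i)>0. \tag{2.5}$$
This is clear if $F$ is positive semidefinite. Otherwise $F$ has no local minimum, so $F>0$ on the open set $\mathcal Z_J$. Enlarging $J$, we may assume $|J|=k$, with $1\le k\le N/2$.

1\. *Values at the test points.* We have $p_i/p_{i+1}=(t-i-1+\beta)/(t-i-\beta)$. Hence, for $\sigma=\pm\rho$,
$$p_i(j+\sigma)=p_j(j+\sigma)\,h_\sigma(j-i),$$
where $h_\sigma$ is defined on $\mathbb Z$ by
$$h_\sigma(0)=1,\qquad \frac{h_\sigma(n)}{h_\sigma(n-1)}=1-\frac{\alpha}{n+\sigma-\beta}.$$
These ratios are finite and nonzero because $0<\beta<\rho<1/2$. Taking products gives
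$$|h_\sigma(n)|\asymp(1+|n|)^{-\alpha},\qquad |h_\sigma(n)-h_\sigma(n-1)|\le C(1+|n|)^{-1-\alpha}. \tag{2.6}$$

2\. *A random perturbation.* Let $g_l$, $l\in J$, be independent standard Gaussian variables, and put
$$q=\frac1{\sqrt{N-k}}\sum_{l\in J}g_lp_l,\qquad Y_j^\sigma=\sum_{l\in J}g_lh_\sigma(j-l).$$
By (2.6) and $2\alpha<1$, we have $\operatorname{Var}Y_j^\sigma\le Ck^{2H}$. For $d=|j-j'|\ge1$, (2.6) also gives
$$\operatorname{Var}(Y_j^\sigma-Y_{j'}^\sigma)\le C\sum_{|n|\le3d}(1+|n|)^{-2\alpha}+Cd^2\sum_{|n|>2d}|n|^{-2-2\alpha}\le Cd^{2H}. \tag{2.7}$$

Let $r_0=\lfloor\log_2k\rfloor$ and $\pi_r(j)=1+2^r\lfloor(j-1)/2^r\rfloor$. Decompose
$$Y_j^\sigma=Y^\sigma_{\pi_{r_0}(j)}+\sum_{r<r_0}\big(Y^\sigma_{\pi_r(j)}-Y^\sigma_{\pi_{r+1}(j)}\big).$$
As $j$ ranges over $1,\dots,N$, the term of level $r\le r_0$ ranges over at most $2N/2^r$ centered Gaussian variables of standard deviation at most $C2^{rH}$. The usual bound on Gaussian maxima yields
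$$\mathbb E\max_{j,\sigma}|Y_j^\sigma|\le C\sum_{r\le r_0}2^{rH}\sqrt{\log(4N/2^r)}\le Ck^H\sqrt{\log(4N/k)}. \tag{2.8}$$

3\. *Preservation of signs.* At a test point,
$$|q(j+\sigma)|=\frac{|p_j(j+\sigma)|\,|Y_j^\sigma|}{\sqrt{N-k}},\qquad |p_i(j+\sigma)|\ge cN^{-\alpha}|p_j(j+\sigma)|.$$
Consequently, if $\max|Y_j^\sigma|<cN^H$ for a suitable $c$, then
$$p_i\pm q\in\mathcal Z_J\qquad\text{for all }i\notin J. \tag{2.9}$$
By (2.8) and Markov's inequality, (2.9) fails with probability at most $C(k/N)^H\sqrt{\log(4N/k)}$. This is less than $1/60$ when $k\le c(\rho)N$.

4\. *Conclusion.* By Lemma A.1, with probability at least $1/60$,
$$F(q)\le\mathbb EF(q)=\frac1{N-k}\sum_{l\in J}F(p_l).$$
Choose $q$ satisfying both this and (2.9). For $i\notin J$,
$$0<\tfrac12F(p_i+q)+\tfrac12F(p_i-q)=F(p_i)+F(q).$$
Summing over the $N-k$ indices $i\notin J$ gives (2.5). □

**Corollary 2.1.** *The supremum of the values of $\rho$ for which (2.3) is feasible tends to $1/4$ as $N\to\infty$. The least $k$ for which some ellipsoid has a $(k,2)$-certificate is $1$ for $\rho\le1/4$, and $\Theta(N)$ for fixed $\rho\in(1/4,1/2)$.*

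**Proof.** Combine Theorems 2.1 and 2.2 with Lemma 2.2. For $k=N$, any ellipsoid containing $\mathcal X$ is its own certificate. □

## 3 Multipliers of higher degree

We first observe that raising the degree eventually succeeds, even with $k=1$.

Let $\mathcal N_j$ be the closed cone of polynomials with a zero in $I_j$. These cones meet only at the origin. For small $\eta>0$, the even functions $\eta-\operatorname{dist}(x,\mathcal N_j)$ on the unit sphere are therefore positive on $\mathcal N_j$ and have negative sum. Approximate them uniformly by forms $G_j$ of a common even degree $D\ge4$, preserving both properties.

Limit directions of unbounded sequences in $\mathcal X_{\{j\}}$ lie in $\mathcal N_j$, so $G_j$ is bounded below on $\mathcal X_{\{j\}}$. After constants are added to the $G_j$, they give a $(1,D)$-certificate for a large ball.

We show that $D$ must grow with $N$. The proof uses a cyclic sequence of families of polynomials, each of which misses one interval. Every family is small enough, after a fixed rescaling, to serve as a harmless perturbation of the next.

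### 3.1 A cycle of test polynomials

In this section, $\varepsilon=\rho-1/4>0$, $m=\lceil\log N\rceil$ and $R=\lceil N^{\varepsilon/10}\rceil$. Indices $a,b$ of deterministic objects are taken modulo $m$.

**Proposition 3.1.** *There is $\Lambda=\Lambda(\rho)\ge1$ with the following property. For all large $N$ and each $a$, there are a set $W_a$ of $R$ node indices, a norm $\|\cdot\|_a$ on $\mathbb R^N$, and polynomials $p_a$ and $e_{a,j}$, $j\in W_a$, such that:*

*(i) $p_a+e_{a,j}+q\in\mathcal Z_J$ whenever $j\in W_a\setminus J$ and $\|q\|_a<1$;*

*(ii) $\|q\|_{a+1}\le\Lambda\|q\|_a$ for all $q$;*

*(iii) $\|p_a+\sum_j\xi_je_{a,j}\|_{a+1}\le\Lambda$ for all $\xi\in[-1,1]^{W_a}$.*

**Proof.** Put $L=\lfloor N/(5m)\rfloor$, so that $R\le L$ for large $N$. Order the integers $4L,8L,\dots,4mL$ as $c_1,\dots,c_m$, listing the odd multiples of $4L$ upwards and then the even multiples downwards. Cyclically consecutive centers then differ by at most $8L$.

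With $\operatorname{sat}(u)=\max(-1,\min(1,u))$, set
$$s(n)=\operatorname{sat}(n/R)-\operatorname{sat}(n/L),\qquad r_a(t)=R+|t-c_a|,\qquad\lambda_a(t)=\max\{1,L/r_a(t)\}.$$
The functions $s(\cdot-c_b)$ are bounded by one and have disjoint supports inside $[1,N]$. At any point $t$, at most one $\lambda_b(t)$ exceeds one.

Define exponents
$$\gamma_{a,a}=-\tfrac12,\qquad \gamma_{a,a+i}=\tfrac12+\frac{\varepsilon i}{m}\quad(1\le i\le m-1),$$
and let
$$z_{a,j}=j+\tfrac12\sum_b\gamma_{a,b}\,s(j-c_b),\qquad\omega_a(t)=\prod_{j=1}^N(t-z_{a,j}).$$
Then $|z_{a,j}-j|\le\rho-\varepsilon/2$ and $z_{a,c_a}=c_a$. Thus $\omega_a$, which has degree $N$, has one simple zero inside each interval. Finally, put
$$W_a=\{c_a,\dots,c_a+R-1\},\qquad p_a=\frac{\omega_a}{t-c_a},\qquad e_{a,j}=\frac{\omega_a}{t-z_{a,j}}-p_a,$$
$$w_a=\frac{|\omega_a|}{r_a},\qquad\|q\|_a=\max_{t\text{ a test point}}\frac{|q(t)|}{w_a(t)}.$$
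All estimates below are made at test points.

1\. *Proof of (i).* For $j\in W_a$ we have $|t-z_{a,j}|\le r_a$, so $|p_a+e_{a,j}|\ge w_a$. The polynomial $p_a+e_{a,j}$ changes sign on every interval other than $I_j$. Adding $q$ with $\|q\|_a<1$ preserves its signs at the test points.

2\. *Proof of (ii).* Since $|z_{a,j}-j|/|t-j|\le1-\varepsilon/(2\rho)$, and $\sum_j(t-j)^{-2}\le C$,
$$\log|\omega_a(t)|=\sum_j\log|t-j|-\sum_j\frac{z_{a,j}-j}{t-j}+O(1).$$
The differences $\gamma_{a,b}-\gamma_{a+1,b}$ equal
$$-1-\varepsilon+\frac\varepsilon m\ \ (b=a),\qquad 1+\frac\varepsilon m\ \ (b=a+1),\qquad\frac\varepsilon m\ \ (\text{otherwise}).$$
Their absolute sum is bounded, so Lemma A.3 gives
$$\log\Big|\frac{\omega_a}{\omega_{a+1}}\Big|=\sum_b(\gamma_{a,b}-\gamma_{a+1,b})\log\lambda_b+O(1).$$
Moreover, $1\le\prod_b\lambda_b^{\varepsilon/m}\le N^{\varepsilon/m}\le e^\varepsilon$. It follows that $|\omega_a/\omega_{a+1}|\asymp\lambda_a^{-1-\varepsilon}\lambda_{a+1}$.

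Next, $r_a\lambda_a=\max(r_a,L)\asymp r_{a+1}\lambda_{a+1}$, because $|c_a-c_{a+1}|\le8L$. Therefore
$$w_a\asymp\lambda_a^{-\varepsilon}\,w_{a+1}, \tag{3.1}$$
which implies (ii).

3\. *Proof of (iii).* For $j\in W_a$ we have $|t-z_{a,j}|\ge\varepsilon/2$, and so $r_a\le|t-z_{a,j}|+2R\le CR|t-z_{a,j}|$. Hence
$$|p_a|\le w_a\Big(1+\frac{CR^2}{r_a}\Big),\qquad |e_{a,j}|=\frac{|\omega_a|\,|z_{a,j}-c_a|}{|t-z_{a,j}|\,|t-c_a|}\le Cw_a\frac{R^3}{r_a}.$$
This gives $|p_a|+\sum_j|e_{a,j}|\le Cw_a(1+R^4/r_a)$.

If $r_a\ge R^4$, the last factor is at most $2$. Otherwise $\lambda_a^\varepsilon\ge(L/R^4)^\varepsilon\ge R^4$, since $R^{4+4\varepsilon}\le R^5\le L^\varepsilon$ for large $N$. In both cases $1+R^4/r_a\le2\lambda_a^\varepsilon$, and (iii) follows from (3.1). □

### 3.2 The degree bound

**Theorem 3.1.** *For each $\rho\in(1/4,1/2)$ there is $C(\rho)>1$ such that, for every $y$, no bound has a $(k,D)$-certificate when $k\ge1$, $D\ge2$ and*
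$$k\,C(\rho)^D\le N^{(4\rho-1)/40}.$$

**Proof.** By increasing $C(\rho)$, we may assume that $N$ is large enough for Proposition 3.1.

1\. *The measure.* For each $a\in\mathbb Z$, take the following mutually independent random variables:

- $\theta_a$ and $\eta_a$, uniform on $[-1,1]$;
- $\xi_a$, uniform on $[-1,1]^{W_a}$;
- $V_a$, uniform on the ball $\{\|q\|_a\le1/4\}$.

With $\kappa=1/(4\Lambda)$, define random polynomials by
$$Y_a=p_a+\eta_a\sum_{j\in W_a}\xi_{a,j}e_{a,j}+U_a,\qquad U_a=V_a+\kappa\,\theta_aY_{a-1}. \tag{3.2}$$
By (ii) and (iii), the step from $U_{a-1}$ to $U_a$ is affine with Lipschitz constant at most $1/4$ in the respective norms, and
$$\|U_a\|_a\le\tfrac12+\tfrac14\|U_{a-1}\|_{a-1}.$$
Iterating (3.2) backwards therefore gives a convergent series for $U_a$, with $\|U_a\|_a\le2/3$.

The law of $U_a$ is periodic in $a$ with period $m$. It has a density, owing to the summand $V_a$. Also, $U_a$ is independent of $(\eta_a,\xi_a)$, and $\theta_{a+1}$ is independent of $(V_{a+1},Y_a)$.

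Put $X_{a,j}=p_a+e_{a,j}+U_a$, and let $\mu$ be $1/R$ times the sum of the laws of $X_{a,j}$ over $1\le a\le m$ and $j\in W_a$. For a nonzero form $F$ of degree $d$, $2\le d\le D$, write
$$M_a=\frac1R\sum_{j\in W_a}\mathbb E|F(X_{a,j})|>0 .$$

2\. *Each $X_{a,j}$ is controlled by $Y_a$.* Condition on $U_a$, and split
$$f(\xi)=F\Big(p_a+\sum_j\xi_je_{a,j}+U_a\Big)$$
into homogeneous parts $f_0,\dots,f_d$. Lemma A.2, applied in the variable $\eta$, gives
$$\sum_n|f_n(\xi)|\le12^d\,\mathbb E_\eta|f(\eta\xi)|.$$
Let $\mathbf 1_j$ be the $j$th coordinate vector. For any fixed values of the other coordinates, $f_n(\mathbf 1_j)$ is the coefficient of $\xi_j^n$ in $f_n$. A second application of Lemma A.2 gives $|f_n(\mathbf 1_j)|\le12^d\,\mathbb E_\xi|f_n(\xi)|$. Summing over $n$ and averaging over $U_a$,
$$\mathbb E|F(X_{a,j})|\le12^{2d}\,\mathbb E|F(Y_a)|. \tag{3.3}$$

3\. *$Y_a$ is controlled by the next family.* For each $j'\in W_{a+1}$, the quantity $F(X_{a+1,j'})$ is a polynomial in $\theta_{a+1}$. Its coefficient of degree $d$ is $\kappa^dF(Y_a)$. Lemma A.2 gives $\kappa^d\,\mathbb E|F(Y_a)|\le12^dM_{a+1}$. Together with (3.3), and with $K=12^3/\kappa$,
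$$\mathbb E|F(X_{a,j})|\le K^DM_{a+1}\qquad(j\in W_a). \tag{3.4}$$

4\. *Conclusion.* Suppose $F\ge0$ on $\mathcal Z_J$, with $|J|\le k$. By (i), $F(X_{a,j})\ge0$ unless $j\in J$. Using (3.4) and $M_{m+1}=M_1$,
$$\int F\,d\mu\ \ge\ \sum_aM_a-\frac2R\sum_a\sum_{j\in J\cap W_a}\mathbb E|F(X_{a,j})|\ \ge\ \Big(1-\frac{2kK^D}{R}\Big)\sum_aM_a .$$
If $C(\rho)\ge3K$, the hypothesis gives $kK^D\le R/3$. The integral is then positive, and Lemma 2.1 applies. □

**Remark 3.1.** For $k\le N^{(4\rho-1)/80}$, a certificate must have degree $\Omega(\log N)$. A relaxation that represents its multipliers in the full monomial basis in $x$ then has $N^{\Omega(\log N)}$ variables.

## 4 Other node families

The barrier is not caused by the poor conditioning of equispaced interpolation. Let the nodes be $t_j=\tau(s_j)$ with $s_j\in I_j$, and use the test points $\tau(j\pm\rho)$.

Call a strictly monotone map $\tau$ on $[0,N+1]$ *$K$-regular* if
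$$\psi(s,z)=\log\frac{|\tau(s)-\tau(z)|}{|s-z|}$$
extends to a $C^2$ function on the square, with $|\partial_s\psi|,|\partial_z\psi|\le K/N$ and $|\partial_s\partial_z\psi|\le K/N^2$. This holds, with $K$ independent of $N$, if $\tau(s)=\tau_0(s/(N+1))$ for a fixed $\tau_0\in C^3[0,1]$ with nonvanishing derivative.

**Proposition 4.1.** *Theorems 2.2 and 3.1 hold for $K$-regular nodes, with constants depending on $\rho$ and $K$.*

**Proof.** Replace each zero $z$ of $p_i$, $\omega_a$ and $p_a+e_{a,j}$ by $\tau(z)$. Up to a sign depending only on the degree, the new value at $\tau(s)$ is the old value at $s$ multiplied by $\exp\sum_z\psi(s,z)$.

For $p_i$, this exponent equals $\sum_{l=2}^N\psi(s,l)+\chi_i(s)$, where $|\chi_i|\le2K$ and $|\chi_i'|\le2K/N$. The first sum does not depend on $i$, and cancels in all comparisons at a test point. Thus $h_\sigma(j-l)$ is replaced by $h_\sigma(j-l)e^{\chi_l(j+\sigma)}$, which has the same order of magnitude. The variance in (2.7) acquires an extra term of at most $C(d/N)^2N^{2H}\le Cd^{2H}$. The rest of the proof of Theorem 2.2 is unchanged.

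In Proposition 3.1, all the $\omega_a$ are likewise multiplied by one common function, up to bounded factors. Each difference of two points is multiplied by a value of $e^\psi$, and these values are all comparable. Hence (i)–(iii) hold after the $w_a$ are multiplied by a common positive function. The proof of Theorem 3.1 uses only (i)–(iii). □

### 4.1 Example 1: Chebyshev nodes

**Corollary 4.1.** *Let $\tau(s)=\cos(\pi(s-\frac12)/N)$. The LMI of [3] is feasible for $\rho\le1/4$. For $\rho\in(1/4,1/2)$, no ellipsoid has a certificate in the ranges of Theorems 2.2 and 3.1, with adjusted constants.*

**Proof.** Put $f_x=x\circ\tau$. This function is even about $s=1/2$, has period $2N$, and has frequencies at most $\pi(N-1)/N$. The functions $f_x^2$ and $f_x'^2$ have harmonics of order less than $2N$, so their sums over one period of a shifted integer grid equal their integrals over a period. For $x\neq0$ and $\rho\le1/4$, it follows that
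$$2\sum_{j=1}^N\mathcal W_j(f_x)=2\rho\int_0^{2N}\Big[\Big(\frac{4\rho}{\pi}\Big)^2f_x'^2-f_x^2\Big]<0.$$
Lemma 2.3 gives the first claim.

For the second claim we may assume that $N$ is large. Let $M$ be the middle third of the indices. Restrict a certificate to the affine space of polynomials that interpolate $y_j$ at $\tau(j)$ for all $j\notin M$. Its elements are
$$x=x_0+\tilde x\prod_{j\notin M}(t-\tau(j)),\qquad\deg\tilde x<|M|.$$
If $\tilde x$ changes sign on the intervals indexed by $J\cap M$, then its large multiples give elements of $\mathcal X_J$. So (2.1) holds in the variable $\tilde x$, and the ellipsoid restricts to a bound in $\tilde x$. The nodes in $M$ are $K$-regular for an absolute constant $K$. Lemma 2.1, with the measures from Proposition 4.1, now gives a contradiction. □

### 4.2 Example 2: an exact threshold

Let $\tau(s)=\tan\vartheta(s)$, with $\vartheta(s)=\pi(s-\frac{N+1}2)/N$. Put $f_x=(\cos\vartheta)^{N-1}\,x\circ\tau$. The map $x\mapsto f_x$ is a bijection onto the real combinations of $e^{il\vartheta}$, $l=-(N-1),-(N-3),\dots,N-1$. The problem is thus one of trigonometric interpolation.

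**Proposition 4.2.** *For these nodes, $N\ge3$ and $\rho<1/2$, the LMI of [3] is feasible if and only if*
$$\rho<\frac{N}{4(N-1)}.$$

**Proof.** Let $\nu=\pi(N-1)/N$. The functions $f_x^2$ and $f_x'^2$ have period $N$ and harmonics of order less than $N$. As above,
$$\sum_{j=1}^N\mathcal W_j(f_x)\le2\rho\Big[\Big(\frac{4\rho\nu}{\pi}\Big)^2-1\Big]\int_0^Nf_x^2 .$$
Lemma 2.3 gives feasibility when $4\rho\nu<\pi$, which is the stated condition.

Suppose now that $4\rho\nu\ge\pi$. For each $j$, the functions $\sin\nu(s-j+\rho)$ and $\cos\nu(s-j+\rho)$ each have exactly one zero in $I_j$, and it is simple. Both therefore belong to the closure of $\mathcal Z_{\{j\}}$. For any quadratic form $F$, the sum of its values at these two functions equals
$$F(\sin\nu s)+F(\cos\nu s),$$
independently of $j$. This functional is nonnegative on the quadratic part of every term of a $(1,2)$-certificate, but negative on the quadratic part of an ellipsoid. By Lemma 2.2, the LMI is infeasible. □

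## 5 Conclusions

For the uncertain Vandermonde systems considered here, the relaxation of [3] tolerates asymptotically half of the admissible node uncertainty. Among the certificates of Definition 2.1, this cannot be improved by quadratic inequalities on $o(N)$ equations at a time, or by inequalities of degree $o(\log N)$ on $N^{o(1)}$ equations at a time.

These are limitations of a class of methods and not hardness results. Indeed, Lagrange's formula with interval arithmetic gives finite bounds for every $\rho<1/2$. The order of the group size in Theorem 2.2 is optimal. We do not know whether degree $O(\log N)$ suffices with $k=1$, nor whether a similar barrier holds for the dense hierarchy [9] in the unknowns and the auxiliary variables together.

## Appendix

### A Technical lemmas

The first lemma is of a kind familiar from approximate $\mathcal S$-lemmas; see [6].

**Lemma A.1.** *If $Q$ is a quadratic form and $g$ is a standard Gaussian vector, then $\mathbb P\{Q(g)\le\mathbb EQ(g)\}\ge1/60$.*

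**Proof.** After diagonalization, $Z=Q(g)-\mathbb EQ(g)=\sum\lambda_i(g_i^2-1)$. Its variance is $v^2=2\sum\lambda_i^2$, which we may assume positive. Then $\mathbb EZ^4=3v^4+48\sum\lambda_i^4\le15v^4$, so Hölder's inequality gives $\mathbb E|Z|\ge v/\sqrt{15}$. Since $\mathbb EZ=0$, the Cauchy–Schwarz inequality gives $\mathbb E|Z|/2\le v\sqrt{\mathbb P\{Z\le0\}}$. □

**Lemma A.2.** *Let $f$ be a univariate polynomial of degree at most $d$, $d\ge1$, and let $\theta$ be uniform on $[-1,1]$. The absolute values of the coefficients of $f$ sum to at most $12^d\,\mathbb E|f(\theta)|$.*

**Proof.** Expand $f=\sum_{n\le d}(2n+1)\,\mathbb E[f(\theta)P_n(\theta)]\,P_n$ in Legendre polynomials. We have $|P_n|\le1$ on $[-1,1]$, and the three-term recurrence shows that the absolute coefficient sum of $P_n$ is at most $3^n$. Finally, $\sum_{n\le d}(2n+1)3^n\le(d+1)^23^d\le12^d$. □

**Lemma A.3.** *Let $1\le R\le L$ be integers, and let $s(n)=\operatorname{sat}(n/R)-\operatorname{sat}(n/L)$. For $u\in\mathbb Z\pm\rho$,*
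$$\sum_{n\in\mathbb Z}\frac{s(n)}{u-n}=-2\log\max\Big\{1,\frac L{R+|u|}\Big\}+O(1),$$
*where the error is bounded in terms of $\rho$ only.*

**Proof.** Let $l$ be the integer nearest to $u$. Dropping the term $n=l$ and replacing $u$ by $l$ changes the sum by $O(1)$, and leaves
$$\sum_{d\ge1}\frac{s(l-d)-s(l+d)}{d}.$$
If $|l|\ge2L$, there are at most $2L$ nonzero terms, each at most $1/L$ in absolute value, and the claim follows.

Otherwise only the terms with $d\le3L$ can be nonzero. The function $\operatorname{sat}(\cdot/L)$ contributes at most $2/L$ to each of them, hence $O(1)$ in total. The contribution of $\operatorname{sat}(\cdot/R)$ is zero for $d\le|l|-R$, and equals $-2/d$ for $d\ge|l|+R$. It is at most $2/R$ in absolute value for each of the at most $2R$ remaining values of $d$. The sum is therefore $-2\log\big(3L/(R+|l|)\big)+O(1)$, as required. □

### B Proof of Lemma 2.3

The argument is the standard one for losslessness with a single real parameter [13], applied to each equation in turn. We use Krein's theorem [8]: a symmetric contraction defined on a subspace of a Euclidean space extends to a symmetric contraction of the whole space.

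Let $\mathcal V$ be the subspace of pairs $(x,u)$ with $a_{j,0}(x)+u_{j,1}=0$ for all $j$. It suffices to find scalings for which $\sum_j\Omega_j$ is negative definite on $\mathcal V$. Indeed, on the affine space in (2.3) we then have $\sum_j\Omega_j\le b_1-b_2\|x\|^2$ for some $b_1,b_2>0$. Dividing the scalings by $b_1$ gives (2.3) for a ball.

Suppose there are no such scalings. By separation, there are vectors $(x^i,u^i)\in\mathcal V$, $i=1,\dots,n$, not all zero, such that
$$\sum_i\sum_j\Omega_j(x^i,u_j^i)\ge0$$
for all scalings. Let $U_j$ and $V_j$ be the matrices with columns $u_j^i$ and $v_j^i$. Varying $S_j$ and $G_j$ shows that
$$V_jV_j^T\succeq U_jU_j^T,\qquad U_jV_j^T=V_jU_j^T .$$
The map $V_j^Tz\mapsto U_j^Tz$ is thus a well-defined symmetric contraction on a subspace of $\mathbb R^n$. By Krein's theorem, $U_j=V_jT_j$ for a symmetric matrix $T_j$ with $\|T_j\|\le1$.

Fix $j$, and apply to the index $i$ an orthogonal transformation that diagonalizes $T_j$. The transformed vectors satisfy the $j$th equations of (2.2), with $y_j=0$ and with $\delta_j$ an eigenvalue of $T_j$. Each transformed polynomial therefore has a zero in the $j$th interval. The sum $\sum_i\Phi_j(x^i)$ is invariant under this transformation, so it is nonnegative.

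Summing over $j$, and using the negative definiteness of $\sum_j\Phi_j$, we obtain $x^i=0$ for all $i$. Then row $r$ of $V_j$ equals row $r+1$ of $U_j$, and the last row of $V_j$ is zero. Backward induction in $U_j=V_jT_j$ gives $U_j=0$ for all $j$, a contradiction. □
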